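\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}

\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\BPP}{\ensuremath{\mathsf{BPP}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cy}{\operatorname{cy}}
\newcommand{\Err}{\mathrm{Err}}

\title{\textbf{On the Approximability of the Nucleolus and the Core\\ of Bipartite $b$-Matching Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
For every fixed $b\ge 3$, we find the exact approximation thresholds of two problems on simple bipartite $b$-matching games.
In an unweighted game, guessing $b/2$ for every player estimates the nucleolus with error at most $b/2$.
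We show that achieving any smaller constant error is \NP-hard, even on average over the players and in graphs of maximum degree $3b+2$.
Indeed, it is hard to tell which side of the bipartition receives nearly all of the value.
We then show that the search for a blocking coalition can be approximated in polynomial time within the factor $b/2$, and within no smaller constant factor unless $\NP\subseteq\BPP$.
The lower bound comes from a result on graphs.
Under the same assumption, for fixed $k,D\ge3$ and $\xi>0$, no polynomial time algorithm finds a subgraph of maximum degree at most $D$ and average degree above $2+\xi$ in every graph that has a $k$-regular subgraph.
\end{abstract}

\section{Introduction}

Suppose that suppliers and retailers sign bilateral contracts, that each firm can handle only a few contracts, and that the firms must agree on how to split the total profit.
They are unlikely to insist on knowing their fair shares exactly.
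A rough estimate would do, as would an assurance that no group of firms is badly underpaid.
This paper asks how much of this can be delivered efficiently.

A \emph{(simple) $b$-matching game} $(N,\nu)$ is given by a graph $G$ on the set $N$ of \emph{players}, positive integer capacities $b_v$, and rational edge weights $w$.
A \emph{$b$-matching} is a set of edges with at most $b_v$ members at each vertex $v$.
The value $\nu(S)$ of a \emph{coalition} $S\subseteq N$ is the largest weight of a $b$-matching in $G[S]$.
All our games are on bipartite graphs.
We speak of an \emph{unweighted} $b$-matching game when $w\equiv1$ and every capacity equals the integer $b$.

An \emph{imputation} is a vector $x\ge0$ with $x(N)=\nu(N)$.
The \emph{excess} of $S$ is $e(S,x):=x(S)-\nu(S)$, and $S$ is \emph{blocking} if its excess is negative.
The \emph{core} consists of the imputations without blocking coalitions.
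List the excesses of all coalitions $\varnothing\ne S\subsetneq N$ in non-decreasing order.
The \emph{nucleolus} is the unique imputation whose list is lexicographically largest \cite{schmeidler}.
In a bipartite game the core is non-empty \cite{din}, and so it contains the nucleolus.

K\"onemann, Toth, and Zhou \cite{ktz} proved that recognizing the nucleolus of an unweighted bipartite $3$-matching game is \NP-hard.
Their reduction hinges on whether the nucleolus is exactly uniform and gives no constant gap, so it leaves room for good approximations.
One approximation is free.
A core allocation of an unweighted game satisfies $0\le x_v\le\nu(N)-\nu(N\setminus\{v\})\le b$, so the guess $b/2$ is never off by more than $b/2$.
Our first result, proven in Section~\ref{sec:nucleolus}, is that this guess is optimal.

\begin{thm}\label{thm:nucleolus}
Fix $b\ge3$ and $0<\eps<\frac12$.
For unweighted $b$-matching games on bipartite graphs with sides $A,B$ and maximum degree at most $3b+2$, it is \NP-hard to distinguish the following cases.
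\begin{enumerate}[(i)]
\item The nucleolus pays at least $b-\eps$ to all but an $\eps$-fraction of $A$, and at most $\eps$ to all but an $\eps$-fraction of $B$.
\item The same holds with $A$ and $B$ exchanged.
\end{enumerate}
Hence for every constant $\rho<b/2$ it is \NP-hard to estimate the nucleolus with error at most $\rho$, whether the error is the maximum or the mean of the absolute errors of the players.
\end{thm}

The hardness result of \cite{ktz} grew out of a dichotomy for core separation.
Blocking coalitions can be found in polynomial time when all capacities are at most $2$ \cite{bkpw,sv}, and finding them is \NP-hard at capacity $3$ \cite{bkpw}.
Our second result measures the size of this jump.
For $\alpha\ge1$, the \emph{$\alpha$-core} is the set of imputations with $\alpha\,x(S)\ge\nu(S)$ for all $S$.

\begin{prob}[$\alpha$-\textsc{Separation}]
Given a game and an imputation $x$, either return a blocking coalition or correctly report that $x$ lies in the $\alpha$-core.
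\end{prob}

\begin{prob}[$(\alpha,C)$-\textsc{Repair}]
Given a game and an imputation $x$, return $y$ in the $\alpha$-core such that $\|y-x\|_1$ is at most $C$ times the $\ell_1$-distance from $x$ to the core.
\end{prob}

\begin{thm}\label{thm:core}
Fix $b\ge3$.
\begin{enumerate}[(i)]
\item For weighted bipartite games with capacities at most $b$, both $\frac b2$-\textsc{Separation} and $(\frac b2,1)$-\textsc{Repair} can be solved in polynomial time.
\item Fix $1\le\alpha<\frac b2$ and $C\ge1$.
Unless $\NP\subseteq\BPP$, neither $\alpha$-\textsc{Separation} nor $(\alpha,C)$-\textsc{Repair} can be solved in polynomial time.
This holds for unweighted bipartite $b$-matching games whose maximum degree is bounded by a function of $b$ and $\alpha$.
\end{enumerate}
\end{thm}

The algorithm in (i) lowers every capacity above $2$ to $2$, so it only ever looks at paths and cycles.
To prove that this is optimal, we show that a graph can hide a regular subgraph so well that nothing much denser than a cycle can be found at bounded degree.
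Call a non-empty graph \emph{$(D,\xi)$-dense} if its maximum degree is at most $D$ and its average degree exceeds $2+\xi$.

\begin{thm}\label{thm:regular}
For all integers $k,D\ge3$ and all $0<\xi<1$, there are $c>0$ and $\Delta^*$ such that the following holds for every $0<\eta<c$.
For bipartite graphs $G$ of maximum degree at most $\Delta^*$, it is \NP-hard under randomized reductions to distinguish these cases.
\begin{description}
\item[Yes:] Every vertex set that meets all $k$-regular subgraphs of $G$ has at least $c|V(G)|$ vertices.
\item[No:] Some set of at most $\eta|V(G)|$ vertices meets all $(D,\xi)$-dense subgraphs of $G$.
\end{description}
\end{thm}

For instance, unless $\NP\subseteq\BPP$, one cannot efficiently find a cubic subgraph in a bipartite graph that is promised to contain a $1000$-regular one (Corollary~\ref{cor:search}).

\subsection{Related Work}

The nucleolus can be computed in polynomial time for assignment games \cite{sr} and for weighted matching games on general graphs \cite{kpt}.
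With larger capacities, efficient algorithms are known when one side of the bipartition has unit capacities \cite{bhim}, on graphs of bounded treewidth \cite{kt}, and in special cases with capacities at most $2$ \cite{ktz}.
Ebert and Ellerbrock \cite{ee} relate capacity $2$ to a shortest non-zero cycle problem.
Aziz and Cs\'aji \cite{ac} show that exact computation of the nucleon, a multiplicative relative of the nucleolus, is \NP-hard at capacity $3$.
Core membership is also hard when edges may be used repeatedly \cite{gtv}.
We refer to \cite{survey} for a survey.
We know of no earlier published inapproximability bound for the nucleolus of $b$-matching games.

Approximate cores of matching games have mainly been studied on non-bipartite graphs, where the core may be empty and the task is to construct one good allocation \cite{vazirani,xlf}.
Gangam, Garg, Shahkar, and Vazirani \cite{ggsv} show that detecting a blocking coalition is \NP-complete for payments that total $\alpha\,\nu(N)$.
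That result relaxes the budget, whereas Theorem~\ref{thm:core} relaxes the coalition constraints.

Deciding whether a graph has a $k$-regular subgraph is \NP-complete for $k\ge3$ \cite{plesnik}.
Pyber, R\"odl, and Szemer\'edi \cite{prs} built graphs of large average degree without such subgraphs, and Janzer and Sudakov \cite{js} showed that their density is optimal up to a constant factor.
Lee and Manurangsi \cite{lm} proved, assuming the Unique Games Conjecture, a similar-looking threshold of $d/2$ for binary constraint satisfaction problems of degree $d$.
A solution there picks one label per variable.
A coalition obeys no such restriction and may have any size, which is the main difficulty in Theorem~\ref{thm:regular}.

Our proofs borrow several ideas.
Attaching a complete bipartite gadget to each vertex comes from \cite{bkpw,ktz}.
Vertex classes of widely separated sizes come from \cite{prs}, and our nested recursion resembles constructions of graphs of large girth such as \cite{akrwz}.
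We also use the long code reduction of \cite{kkmo}, degree reduction by expanders \cite{rvw,dinur}, and sparsification by sampling as in \cite{lm}.

\subsection{Comparing Excesses}

Besides its membership in the core, we need only one standard property of the nucleolus.

\begin{lem}\label{lem:lex}
Let $x^*$ be the nucleolus, $y$ an imputation, and $\mathcal F$ a family of non-empty proper coalitions such that $x^*(S)=y(S)$ for all $S\notin\mathcal F$.
If $e(S,y)\ge\lambda$ for all $S\in\mathcal F$, then $e(S,x^*)\ge\lambda$ for all $S\in\mathcal F$.
\end{lem}

\begin{proof}
Otherwise the sorted list of excesses over $\mathcal F$ is lexicographically larger for $y$ than for $x^*$.
Merging the same further entries into both lists preserves their order, contradicting the definition of $x^*$.
\end{proof}

\section{Hardness}

Throughout this section, games are unweighted and $b\ge3$ is fixed.
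Section~\ref{sec:gadget} describes a gadget that lets us prescribe the payoff of a player.
We use it to prove Theorem~\ref{thm:nucleolus} in Section~\ref{sec:nucleolus}, and to derive Theorem~\ref{thm:core}(ii) from Theorem~\ref{thm:regular} in Section~\ref{sec:core}.
Theorem~\ref{thm:regular} is proven in Section~\ref{sec:regular}.

\subsection{The Gadget Graph}\label{sec:gadget}

A \emph{block} is obtained from an even cycle of length at least $4$ by replacing each vertex with a \emph{class} of $b$ vertices and each edge with a $K_{b,b}$.
A \emph{chain of length $\ell$} consists of disjoint blocks with bipartitions $(L_1,R_1),\dots,(L_\ell,R_\ell)$, in which, for each $i<\ell$, one vertex of $L_{i+1}$ (the \emph{link vertex}) is joined to all vertices of one class in $R_i$.

Given a bipartite graph $G$, we form a \emph{gadget graph} $G^*$ as follows.
Each $u\in V(G)$ receives its own chain and a \emph{position} $i(u)$, and $u$ is identified with a vertex of $L_{i(u)}$ that is not a link vertex.
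Then $G^*$ is bipartite, and its maximum degree is at most $2b+\max\{b,\Delta(G)\}$.
Let $(N,\nu)$ be the game on $G^*$.
Every block has a spanning $b$-regular subgraph, so $\nu(N)=b|N|/2$.

\begin{defn}[Layered, Balanced]
A vector $x$ is \emph{layered} if for each chain there are numbers
\[0=p_0\le p_1\le\dots\le p_\ell\le p_{\ell+1}=b\]
such that $x$ equals $p_i$ on $L_i$ and $b-p_i$ on $R_i$.
The numbers $g_m:=p_{m+1}-p_m$, $0\le m\le\ell$, are the \emph{gaps} of the chain.
A coalition is \emph{balanced} if it contains equally many vertices from the two sides of every block.
\end{defn}

A balanced coalition $S$ receives $b|S|/2$ under every layered vector.
In particular, layered vectors are imputations.

\begin{lem}\label{lem:layered}
Every core allocation is layered.
Moreover, each chain contains unbalanced coalitions $S_0,\dots,S_\ell$ with $e(S_m,x)=g_m$ for every layered $x$.
\end{lem}

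\begin{proof}
Let $x$ be in the core.
Each block receives at least $b/2$ per vertex, and hence exactly that much.
Let $Z_1,Z_2,\dots$ be the classes of a block in cyclic order.
We have $x(Z_i\cup Z_{i+1})\ge b^2$, and summing over $i$ shows that equality holds throughout.
Replacing $z\in Z_i$ by $z'\in Z_{i+2}$ in this coalition gives another $K_{b,b}$, so $x_{z'}\ge x_z$.
Going around the cycle, we see that $x$ is constant on each side of the block, and that the two constants sum to $b$.
This defines $p_1,\dots,p_\ell$.

Let $S_0$ be a single vertex of $L_1$ and $S_\ell$ a single vertex of $R_\ell$.
For $0<m<\ell$, let $S_m$ consist of the link vertex of $L_{m+1}$, the class of $R_m$ joined to it, and $b-1$ vertices from a neighbouring class in $L_m$.
This is a $K_{b,b}$, with excess $p_{m+1}+b(b-p_m)+(b-1)p_m-b^2=p_{m+1}-p_m$.
Since $x$ is in the core, all gaps are non-negative.
\end{proof}

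The next lemma says that, whatever part of its chain it brings along, a vertex $u$ that uses $j$ edges of $G$ costs a coalition at least $\min\{j,x_u\}$.

\begin{lem}\label{lem:cost}
Let $x$ be layered, let $M$ be a maximum $b$-matching of $G^*[S]$, and put $F:=M\cap E(G)$.
Then $e(S,x)=\sum_{u\in V(G)}c_u-|F|$ for numbers $c_u$ with the following properties.
\begin{enumerate}[(i)]
\item $c_u\ge\min\{\deg_F(u),x_u\}$.
\item If the part of $S$ in the chain of $u$ is unbalanced, then $c_u$ is at least the smallest gap of that chain.
\end{enumerate}
\end{lem}

\begin{proof}
Let $X$ and $M_u$ be the parts of $S$ and $M$ in the chain of $u$, and put $c_u:=x(X)-|M_u|$.
The formula for $e(S,x)$ is immediate.
For $0\le m\le\ell$, the set
\[C_m:=R_1\cup\dots\cup R_m\cup L_{m+1}\cup\dots\cup L_\ell\]
is a vertex cover of the chain, so $a_m:=b|X\cap C_m|-|M_u|\ge0$.
On the chain we have $x=\sum_mg_m\chi_{C_m}$, and $\sum_m g_m=b$.
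Therefore
\[c_u=\sum_{m=0}^{\ell}\frac{g_m}{b}\,a_m .\]
Note that the integers $a_m$ are all congruent modulo $b$.

Let $j:=\deg_F(u)$.
For $m<i(u)$ we have $u\in C_m$, and so $a_m\ge j$, because $j$ units of the capacity of $u$ are used outside the chain.
If $a_m\ge j$ for all $m$, then $c_u\ge j$.
Otherwise some $a_{m'}$ is less than $j$, and the congruence forces $a_m\ge a_{m'}+b\ge b$ for all $m<i(u)$.
Then $c_u\ge\sum_{m<i(u)}g_m=x_u$.
This proves (i).

If $|X\cap L_i|\ne|X\cap R_i|$, then $a_i\ne a_{i-1}$, so one of these two numbers is at least $b$.
This proves (ii).
\end{proof}

\subsection{The Reduction for the Nucleolus}\label{sec:nucleolus}

When nothing prevents it, the nucleolus makes all gaps of a chain equal, and it attends to long chains first because their gaps are smaller.
We give a long chain to every vertex but one, which pins its payoff to a target of our choice.
The remaining vertex $r$ has a short chain that pulls its payoff towards $0$.
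The core forces that payoff up to nearly $b$ precisely when an exact cover exists.

\begin{prob}[\textsc{Exact Cover by 3-Sets}]
Given a family of $3$-element subsets of a ground set, decide whether some subfamily partitions the ground set.
\end{prob}

This problem is \NP-hard even if each element lies in exactly three sets \cite{gonzalez}.
Given such an instance with $n$ elements, build a graph $Q$ from the element-set incidence graph and a path $z_0z_1\cdots z_{2n(b-1)}$.
Join each of $z_2,z_4,\dots,z_{2n(b-1)}$ to one element, so that each element gets $b-1$ neighbours on the path.
Then $Q$ is bipartite, elements have degree $b+2$, and all other degrees are at most $3$.

Put $d(u):=\min\{b,\deg_Q(u)\}$, and call an edge set of $Q$ \emph{exact} if every vertex $u$ has degree $0$ or $d(u)$ in it.
An exact set containing $z_0z_1$ contains every edge incident to the path.
It therefore joins each element to exactly one set, and it uses all or none of the edges at each set.
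Thus it yields an exact cover.
Conversely, every exact cover yields an exact set containing $z_0z_1$.

The graph $G$ consists of $2b$ disjoint copies of $Q$ and vertices $r,h_1,\dots,h_b$.
Each $h_i$ is joined to $r$ and to the vertices $z_0$ of copies $2i-1$ and $2i$.
It is bipartite, with maximum degree $b+2$.
Define \emph{targets} $t_u:=d(u)/2$ on each copy of $Q$, and $t_{h_i}:=2$.
All targets are multiples of $\frac12$ in $[\frac12,b-1]$.
For a $b$-matching $F$ of $G$, put
\[\varphi(F):=\sum_{u\ne r}\min\{\deg_F(u),t_u\}-|F| .\]

\begin{lem}\label{lem:phi}
\begin{enumerate}[(i)]
\item $\varphi(F)\ge-\deg_F(r)$ for every $b$-matching $F$.
\item If there is no exact cover, then $\varphi(F)\ge0$ for every $b$-matching $F$.
\item If there is an exact cover, then some $b$-matching $F$ with $r\in V(F)$ has $\sum_{u\in V(F)\setminus\{r\}}t_u=|F|-b$.
\end{enumerate}
\end{lem}

\begin{proof}
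Split $\varphi(F)$ into one term for each $h_i$ and one for each copy of $Q$.
The term of $h_i$ is $\min\{\deg_F(h_i),2\}-\deg_F(h_i)$.
It equals $-1$ if $F$ contains all three edges at $h_i$, and $0$ otherwise.
The term of a copy, in which $F$ has the edge set $F'$, is
\[\sum_{u\in V(Q)}\Bigl(\min\{\deg_F(u),\tfrac12d(u)\}-\tfrac12\deg_{F'}(u)\Bigr).\]
Each summand is non-negative, which gives (i).

Suppose there is no exact cover and $F$ contains the edge joining this copy to $h_i$.
If $z_0z_1\notin F'$, the summand of $z_0$ is $\frac12$.
If $z_0z_1\in F'$, then $F'$ is not exact, so some $u$ has $0<\deg_{F'}(u)<d(u)$, and its summand is at least $\frac12$.
Thus a term $-1$ at $h_i$ is compensated by the two copies attached to $h_i$, which gives (ii).

For (iii), take an exact set containing $z_0z_1$ in every copy, together with the $3b$ edges at $h_1,\dots,h_b$.
Within each copy, the targets of the covered vertices add up to the number of chosen edges.
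The targets of the $h_i$ add up to $2b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nucleolus}]
Set
\[K:=\lceil b/\eps\rceil-1,\qquad \lambda:=\frac1{2(K+1)^2|V(G)|},\qquad \delta:=(K+1)\lambda,\qquad \mu:=\frac b{K+1}.\]
Then $\delta|V(G)|\le\eps$ and $\mu\le\eps$.
Give each $u\ne r$ a chain of length $b/\lambda-1$ and the position $i(u):=(t_u+\delta)/\lambda$, which is an integer in the permitted range.
Give $r$ a chain of length $K$ and the position $1$.
All blocks come from $4$-cycles, except for the block containing $r$, which we make so large that it holds a $(1-\eps)$-fraction of all players.
The graph $G^*$ has polynomial size and maximum degree at most $3b+2$.
Let $A$ be the side containing $r$, and let $x^*$ be the nucleolus.
By Lemma~\ref{lem:layered}, it suffices to show that $x^*_r\ge b-\eps$ if an exact cover exists, and that $x^*_r\le\eps$ otherwise.

\medskip\noindent\underline{The long chains.}
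Let $y$ be the layered vector in which all gaps are $\lambda$, except that $g_0=b-K\lambda$ in the chain of $r$.
Thus $y_u=t_u+\delta$ for $u\ne r$, and $y_r=b-K\lambda$.
We claim that $e(S,y)\ge\lambda$ for every unbalanced $S$.

Let $F$ be as in Lemma~\ref{lem:cost}.
If $F=\varnothing$, the claim follows from part (ii) of that lemma.
Otherwise part (i) gives
\[e(S,y)\ge\sum_{u\ne r}\min\{\deg_F(u),t_u+\delta\}+\deg_F(r)-K\lambda-|F| .\]
If some $u\ne r$ has $\deg_F(u)>t_u$, then $\deg_F(u)\ge t_u+\frac12\ge t_u+\delta$.
By Lemma~\ref{lem:phi}(i), the right side is then at least $\varphi(F)+\delta+\deg_F(r)-K\lambda\ge\lambda$.
If there is no such $u$, the right side equals $|F|-K\lambda\ge\lambda$.
This proves the claim.

Both $x^*$ and $y$ are layered, so they agree on balanced coalitions.
By Lemmas~\ref{lem:lex} and~\ref{lem:layered}, every gap of $x^*$ is at least $\lambda$.
A long chain has $b/\lambda$ gaps with sum $b$, so all of them equal $\lambda$.
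Hence
\begin{equation}\label{eq:pinned}
x^*_u=t_u+\delta\qquad\text{for all }u\in V(G)\setminus\{r\}.
\end{equation}

\noindent\underline{Case I: There is an exact cover.}
Take $F$ from Lemma~\ref{lem:phi}(iii).
As $x^*$ is in the core, $x^*(V(F))\ge|F|$.
By \eqref{eq:pinned}, $x^*_r\ge b-\delta|V(G)|\ge b-\eps$.

\medskip\noindent\underline{Case II: There is no exact cover.}
Let $y'$ be the layered vector that agrees with $x^*$ on the long chains and has all gaps equal to $\mu$ on the chain of $r$.
Let $\mathcal F$ be the family of coalitions whose part in the chain of $r$ is unbalanced.
Then $x^*(S)=y'(S)$ for $S\notin\mathcal F$.
For $S\in\mathcal F$, apply Lemma~\ref{lem:cost}(ii) to $r$ and Lemma~\ref{lem:cost}(i) to all other vertices.
With \eqref{eq:pinned} and Lemma~\ref{lem:phi}(ii), this gives $e(S,y')\ge\mu+\varphi(F)\ge\mu$.
By Lemmas~\ref{lem:lex} and~\ref{lem:layered}, all $K+1$ gaps of $x^*$ on the chain of $r$ are at least $\mu$, and so they equal $\mu$.
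Thus $x^*_r=\mu\le\eps$.

\medskip
For the last statement, note that $x^*$ is at mean distance at most $(b+1)\eps$ from $b\chi_A$ in Case I and from $b\chi_B$ in Case II.
These two vectors are at mean distance $b$.
If $(b+1)\eps<b/2-\rho$, then any estimate of mean error at most $\rho$ is strictly closer to the correct one.
\end{proof}

\subsection{The Reduction for the Core}\label{sec:core}

We assume Theorem~\ref{thm:regular} for now, and first restate it as a search problem.

\begin{cor}\label{cor:search}
Let $k,D,\xi,\Delta^*$ be as in Theorem~\ref{thm:regular}.
Unless $\NP\subseteq\BPP$, no polynomial time algorithm finds a $(D,2\xi)$-dense subgraph in every bipartite graph of maximum degree at most $\Delta^*$ that has a $k$-regular subgraph.
\end{cor}

\begin{proof}
Run such an algorithm repeatedly, deleting the vertices of each subgraph it returns, until it fails.
Let $H$ be the union of the subgraphs found.
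In the Yes case, $V(H)$ meets all $k$-regular subgraphs, so $|V(H)|\ge c|V(G)|$.
In the No case,
\[(1+\xi)|V(H)|\le|E(H)|\le(1+\xi/2)|V(H)|+D\eta|V(G)|,\]
so $|V(H)|\le2D\eta|V(G)|/\xi$.
For small $\eta$ this distinguishes the two cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}(ii)]
Fix a rational $t$ with $1<t<\min\{2,\frac b{2\alpha}\}$, and take $k=D=b$ and $\xi=t-1$.
Given $G$, attach to each vertex a chain consisting of one block $K_{2b,2b}$.
Let $x$ be the layered imputation with $p_1=t$ in every chain.
We use the following observation.
\begin{quote}
$(*)$\quad If a $b$-matching $F$ of $G$ satisfies $\sum_u\min\{\deg_F(u),t\}<|F|$, then it contains a $(b,2\xi)$-dense subgraph, which can be found efficiently.
\end{quote}
Indeed, deleting an edge at a vertex of degree $1$ lowers the right side by $1$ and the left side by at least $1$.
Repeating this leaves a non-empty $F'$ without vertices of degree $1$, and for $F'$ the inequality reads $t|V(F')|<|F'|$.

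Suppose $G$ has a $b$-regular subgraph $H$.
Then $\alpha x(V(H))<b|V(H)|/2=\nu(V(H))$, so an algorithm for $\alpha$-\textsc{Separation} must return a blocking coalition.
By Lemma~\ref{lem:cost}(i), a maximum $b-$matching of that coalition yields a set $F$ as in $(*)$.
Corollary~\ref{cor:search} now applies.

For \textsc{Repair}, let $G$ be an instance of Theorem~\ref{thm:regular}.
In the No case, let $Z$ be the promised vertex set, and raise $p_1$ to $b$ in the chains of $Z$.
The resulting vector is in the core by Lemma~\ref{lem:cost}(i): each edge of $F$ that meets $Z$ is paid for by an end in $Z$, and the other edges are paid for by $(*)$, since $G-Z$ has no $(b,2\xi)$-dense subgraph.
So $x$ is within distance $4b^2\eta|V(G)|$ of the core.
In the Yes case, let $y$ be in the $\alpha$-core.
The set $\{u\in V(G):y_u\ge\frac b{2\alpha}\}$ meets every $b$-regular subgraph of $G$, so $\|y-x\|_1\ge(\frac b{2\alpha}-t)c|V(G)|$.
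For $\eta$ small in terms of $C$, an algorithm for $(\alpha,C)$-\textsc{Repair} distinguishes the two cases.
\end{proof}

\subsection{Hiding a Regular Subgraph}\label{sec:regular}

We now prove Theorem~\ref{thm:regular}.
The notation of this subsection is independent of the previous ones.

Steps I and II produce a graph whose vertices are divided into equal groups, called clouds.
In the Yes case, a tiny fraction of each cloud spans many edges.
In the No case, every subgraph that uses a small fraction of each cloud is nearly a forest.
Step III removes the large dense subgraphs by merging vertices, which overloads their degrees.
It does so in many rounds, at widely separated rates.
For a subgraph of a given size, the early rounds are too mild to create many cycles, and the late rounds leave too few vertices to carry many edges.
Only one round lies in between, and we make it harmless by merging only vertices that are far apart.

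We rely on three known results.
A \emph{unique game} is a bipartite multigraph with a permutation $\pi_e$ of $[R]$ on each edge $e=uv$, where $u$ is on the left.
Its \emph{value} is the largest fraction of edges with $\pi_e(\ell(u))=\ell(v)$ under a labelling $\ell$ of the vertices by $[R]$.
The first result is a consequence of the $2$-to-$2$ Games Theorem.

\begin{prop}[\cite{dkkms,kms}]\label{prop:ug}
For every $\zeta>0$ there is $R$ such that it is \NP-hard to distinguish unique games of value at least $\frac13$ from those of value at most $\zeta$.
\end{prop}

On $[q]^R$ with the uniform measure, let $T_\rho$ be the operator that keeps each coordinate with probability $\rho$ and otherwise resamples it.
Let $I_i^{\le K}$ denote the degree-$K$ influence of coordinate $i$.
For functions with values in $[0,1]$, these influences sum to at most $K$.

\begin{prop}[{\cite[Theorem 3.1]{dmr}}]\label{prop:dmr}
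For all $q\ge2$ and $\kappa>0$ there are $\tau>0$ and $K$, independent of $R$, with the following property.
If $f,f':[q]^R\to[0,1]$ have means $\mu,\mu'$ and $\min\{I_i^{\le K}(f),I_i^{\le K}(f')\}<\tau$ for all $i$, then
$\langle f,T_{1/4}f'\rangle\le(\mu\mu')^{4/5}+\kappa$.
\end{prop}

The bound in \cite{dmr} is stated in terms of two Gaussian half-lines of measures $\mu,\mu'$ at correlation $\rho$.
We have estimated that quantity by $(\mu\mu')^{1/(1+\rho)}$, using Gaussian hypercontractivity \cite[Chapter 11]{odonnell}.

\begin{prop}[\cite{prs}; see {\cite[Theorem 3.8]{js}}]\label{prop:prs}
For every $k$ there is $C_k$ such that, for $\Delta\ge2$, every graph of maximum degree at most $\Delta$ and average degree at least $C_k\log\Delta$ has a $k$-regular subgraph.
\end{prop}

\subsubsection{Random Edges}

The \emph{cycle rank} $\cy(H)$ of a graph $H$ is the number of edges outside a maximal forest.
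For weights $p$ on pairs of vertices, $p(S)$ denotes the total weight of the pairs inside $S$.
The next lemma controls both the sampling in Step II and the merging in Step III.

\begin{lem}\label{lem:random}
For all $\Delta\ge1$ and $0<\eps<1$, there are $\gamma=\gamma(\Delta,\eps)\in(0,1)$ and a function $\omega$, with $\omega(\beta)\to0$ as $\beta\to0$, such that the following holds.
Let $\Gamma$ have maximum degree at most $\Delta$.
Let $p$ assign weights in $[0,\beta]$ to the pairs of vertices, with total weight at most $\Delta$ at each vertex.
Let $\Phi$ be a random set of non-edges of $\Gamma$ such that
\begin{equation}\label{eq:product}
\Pr[Y\subseteq\Phi]\le\prod_{a\in Y}p_a\qquad\text{for every set $Y$ of pairs.}
\end{equation}
Call a connected subgraph $H$ of $\Gamma+\Phi$ \emph{bad} if $p(V(H))\le\gamma|V(H)|$ and $\cy(H)>\cy(H-\Phi)+\eps|V(H)|$.
Then each vertex lies in a bad subgraph with probability at most $\omega(\beta)$.
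\end{lem}

\begin{proof}
Choose $\gamma$ with $8\Delta(\mathrm e\gamma/\eps)^\eps\le\frac12$.
Suppose a bad $H$ has $s$ vertices and contains the vertex $x$.
Extend a maximal forest of $H-\Phi$ to a spanning tree $T$ of $H$.
Exactly $\cy(H)-\cy(H-\Phi)$ edges of $H$ lie in $\Phi$ but not in $T$.
Pick a set $Y$ of $t:=\lfloor\eps s\rfloor+1$ of them.
We take a union bound over $(T,Y)$.

Give edges of $\Gamma$ weight $1$, give other pairs their weight under $p$, and give a tree the product of its edge weights.
There are at most $4^s$ rooted plane trees on $s$ vertices, and the choices for each child have total weight at most $2\Delta$.
So the $s$-vertex trees containing $x$ have total weight at most $(8\Delta)^s$.
We need only consider trees with $p(V(T))\le s\min\{\gamma,\beta s\}$.
For such a tree, the sets $Y$ have total weight at most
\[\frac{p(V(T))^t}{t!}\le\Bigl(\frac{\mathrm e\min\{\gamma,\beta s\}}{\eps}\Bigr)^{\eps s}.\]
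By \eqref{eq:product}, we may take $\omega(\beta):=\sum_{s\ge1}(8\Delta)^s(\mathrm e\min\{\gamma,\beta s\}/\eps)^{\eps s}$.
The $s$-th term is at most $2^{-s}$ and tends to $0$ with $\beta$, so $\omega(\beta)\to0$.
\end{proof}

\subsubsection{Step I}

A \emph{cloud system} is a symmetric stochastic matrix $P$ on a set $V$ of $n$ \emph{points}, together with a partition of $V$ into \emph{clouds} of a common size $M$.
Its \emph{cloud graph} joins two clouds when $P$ has a non-zero entry between them.
A set of points is \emph{$\delta$-thin} if it has at most $\delta M$ points in each cloud.
Write $P(S,S):=\sum_{x,y\in S}P_{xy}$.

\begin{lem}\label{lem:clouds}
For every $0<\sigma<1$ there are $\delta_0>0$ and an integer $D_0$ such that the following holds for all integers $q\ge2$, $W\ge1$ and all $\eta'>0$.
Consider cloud systems whose cloud graph is bipartite (in particular loopless) of maximum degree at most $D_0$, in which $W$ divides $M$ and all entries of $P$ are at most $1/W$.
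It is \NP-hard to distinguish these cases.
\begin{description}
\item[Yes:] Some set $Y$ with exactly $M/q$ points in each cloud has $P(Y,Y)\ge|Y|/12$.
\item[No:] Every $\delta_0$-thin set $S$ has $P(S,S)\le\sigma|S|+\eta'n$.
\end{description}
\end{lem}

It is essential that $\delta_0$ and $D_0$ do not depend on $q$.

\begin{proof}
Put $\delta_0:=(\sigma/2)^{5/3}$.
Start from Proposition~\ref{prop:ug}, with $\zeta$ chosen below.
A \emph{dart} is a pair $(v,e)$ where $v$ is an end of the edge $e$.
On the darts at each vertex, place a $D_1$-regular multigraph whose non-trivial normalized eigenvalues are at most $\sigma/4$ in absolute value.
Such expanders can be constructed efficiently in all sizes, with $D_1$ depending only on $\sigma$ (add loops to those of \cite{dinur} and take a power).

The points are the triples $(a,y,z)$ with $a$ a dart, $y\in[q]^R$ and $z\in[W]$.
A cloud consists of the points with a given dart.
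Define three symmetric stochastic matrices.
\begin{itemize}
\item $T$ applies $T_{1/2}$ to $y$ and resamples $z$ uniformly.
\item $A$ moves the dart along a random expander edge.
\item $U$ exchanges $((u,e),y,z)$ and $((v,e),y',z)$, where $e=uv$ and $y'_{\pi_e(i)}=y_i$ for all $i$.
\end{itemize}
Put $P:=TAUAT$.
Its entries are at most $1/W$, and its cloud graph is bipartite with degrees at most $D_0:=D_1^2$.

Suppose $\ell$ satisfies a third of the edges.
Let $Y$ consist of the points $((v,e),y,z)$ with $y_{\ell(v)}=1$.
A walk from a uniform point of $Y$ ends in $Y$ if both $T$-steps keep the relevant coordinate and the $U$-step uses a satisfied edge.
This has probability at least $\frac12\cdot\frac13\cdot\frac12$.

Suppose the value is at most $\zeta$, and let $f$ be the indicator of a $\delta_0$-thin set $S$.
Inner products refer to the uniform probability measure, so $\|f\|^2=|S|/n$ and $\langle f,Pf\rangle=P(S,S)/n$.
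Let $\bar A$ average over all darts at the same vertex.
Since $\|A-\bar A\|\le\sigma/4$,
\[\langle f,Pf\rangle=\langle ATf,UATf\rangle\le\langle\bar ATf,U\bar ATf\rangle+\tfrac\sigma2\|f\|^2 .\]
Let $f_v(y)$ be the average of $f$ over $z$ and over the darts at $v$, and let $\mu_v\le\delta_0$ be the mean of $f_v$.
With $f_v^e(y):=f_v(y')$, we have
\[\langle\bar ATf,U\bar ATf\rangle=\E_{e=uv}\langle f_u,T_{1/4}f_v^e\rangle .\]
Take $\tau$ and $K$ from Proposition~\ref{prop:dmr} with $\kappa=\eta'/2$.
Label each $v$ by a random one of the at most $K/\tau$ coordinates $i$ with $I_i^{\le K}(f_v)\ge\tau$, if there is one.
An edge on which the hypothesis of Proposition~\ref{prop:dmr} fails is then satisfied with probability at least $(\tau/K)^2$.
So these edges form a fraction at most $\zeta(K/\tau)^2$, which is at most $\eta'/2$ for a suitable $\zeta$.
Each of them has a term at most $1$.
Every other edge has a term at most
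$(\mu_u\mu_v)^{4/5}+\kappa\le\delta_0^{3/5}(\mu_u+\mu_v)/2+\kappa$.
As $\E_{e=uv}(\mu_u+\mu_v)/2=\|f\|^2$, we obtain $\langle f,Pf\rangle\le\sigma\|f\|^2+\eta'$.
\end{proof}

We now fix constants that depend only on $k$, $D$ and $\xi$.
Choose $\eps\le\xi/(28D)$ with $1/\eps$ an integer, a power of two $g\ge2/\eps$, and an integer $d$ with $C_k\log(8d)\le d/100$.
Put $\Delta:=8d$ and $\gamma_0:=\gamma(\Delta,\eps)$.
Let $\delta_0$ and $D_0$ be given by Lemma~\ref{lem:clouds} for $\sigma:=\gamma_0/d$, and put $\Lambda:=D_0/\eps$.
Starting from $m_0:=\Delta$, define for $j\ge1$
\begin{equation}\label{eq:constants}
m_j:=\Bigl\lceil\Lambda^{1/\eps}\max\Bigl\{m_{j-1},\frac D{\eps\delta_{j-1}}\Bigr\}\Bigr\rceil,\qquad
\gamma_j:=\gamma(2m_j,\eps),\qquad
\delta_j:=\min\Bigl\{\delta_0,\frac{\gamma_j}{2m_j}\Bigr\}.
\end{equation}
Step III will have $J$ rounds, where $J$ is determined by these constants.
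Put $q:=16m_J$.
Finally, $\eta'$ will be small and $W$ will be a large common multiple of $m_1,\dots,m_J$, both depending also on $\eta$.
Our reduction starts from a cloud system with these parameters.

\subsubsection{Step II}

Form a random graph $\Gamma$ on $V$ by including each pair $xy$ independently with probability $dP_{xy}$.
Obtain $G_0$ from $\Gamma$ by deleting all edges at vertices of degree greater than $\Delta$.

\subsubsection{Step III}

Each cloud receives $M/m_j$ \emph{hubs of level $j$}, for $1\le j\le J$.
\emph{Round $j$} is performed on a set $X_j$ of points that took part in no earlier round.
One at a time, each point of $X_j$ chooses a uniformly random level-$j$ hub of its cloud among those chosen by fewer than $2m_j$ points so far.
Then $G_j$ is obtained from $G_{j-1}$ by merging the points that chose the same hub into one vertex, which we identify with that hub.
Thus $G_j$ has maximum degree at most $2m_j\Delta$.
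At least half of the level-$j$ hubs of a cloud are always available.
Hence, whatever happened before,
\begin{equation}\label{eq:hub}
\text{a point chooses any given hub of level $j$ with probability at most $2m_j/M$.}
\end{equation}

Call a set \emph{$s$-scattered} in a graph if its members are at pairwise distance at least $s$.
The sets $X_j$ are produced by the call $\textsc{Merge}(V,1)$ of the following procedure.

\begin{quote}
$\textsc{Merge}(X,s)$.
Suppose $j$ rounds have been performed so far.
If $s=g$, perform round $j+1$ on $X_{j+1}:=X$.
Otherwise, partition $X$ greedily into $(2m_j\Delta)^g$ possibly empty classes that are $2s$-scattered in $G_j$, and call $\textsc{Merge}(X',2s)$ for each class $X'$ in turn.
\end{quote}

The partition exists because fewer than $(2m_j\Delta)^g$ other vertices lie within distance $g-1$ of any vertex.
The recursion has depth $\log_2g$, and its branching numbers do not depend on the input.
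So the number $J$ of rounds is a constant, as promised, and $X_1,\dots,X_J$ partition $V$.

\begin{lem}[Scattering]\label{lem:scattered}
For every $j$, the set $X_j$ is $g$-scattered in $G_{j-1}$.
\end{lem}

\begin{proof}
We show that $X$ is $s$-scattered in the current graph whenever $\textsc{Merge}(X,s)$ is called.
This is trivial for $s=1$.
Assume it holds for a call $\textsc{Merge}(X,s)$ made in the graph $H$, and let $H'$ be the graph at the time of a subcall $\textsc{Merge}(X',2s)$.
Then $H'$ arises from $H$ by merging points of $X\setminus X'$.

Consider a path in $H'$ between two points of $X'$.
If it avoids the newly merged vertices, it is a path of $H$ and has length at least $2s$.
Otherwise its segment up to the first such vertex is a path of $H$ between distinct points of $X$, and so is its segment from the last such vertex on.
Each segment has length at least $s$.
\end{proof}

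In particular, merging creates no loops or parallel edges, and we may regard all $G_j$ as having the same edge set.
Merging takes place within clouds, so $G_J$ is bipartite.
Let $G$ be $G_J$, padded with isolated vertices to $n$ vertices.
Its maximum degree is at most $\Delta^*:=2m_J\Delta$.

\subsubsection{Correctness}

\begin{lem}\label{lem:yes}
Let $\tau(G)$ be the least size of a vertex set meeting all $k$-regular subgraphs of $G$.
In the Yes case, $\E\,\tau(G)\ge n/(800q)$.
\end{lem}

\begin{proof}
The expected number of edges of $\Gamma$ inside $Y$ is at least $d|Y|/24$.
Given that an edge is present, each of its ends has at most $d$ other edges in expectation.
By Markov's inequality, the edge survives in $G_0$ with probability at least $\frac34$.
Given $G_0$, by \eqref{eq:hub}, a point of $Y$ shares its hub with another point of $Y$ with probability at most $(M/q)(2m_J/M)=\frac18$.

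Let $H$ be the subgraph of $G_0$ induced by the points of $Y$ that share their hub with no other point of $Y$.
It is isomorphic to a subgraph of $G$, has maximum degree at most $\Delta$, and has at least $(\frac34)^2d|Y|/24\ge d|Y|/48$ edges in expectation.
By Proposition~\ref{prop:prs},
\[|E(H)|\le\Delta\tau(G)+C_k|Y|\log\Delta\le8d\,\tau(G)+d|Y|/100 .\]
Taking expectations and using $|Y|=n/q$ gives the claim.
\end{proof}

We turn to the No case.
For a set $F$ of edges, let $\cy_j(F)$ be the cycle rank of the graph that $F$ forms in $G_j$.

\begin{lem}\label{lem:thin}
In the No case there is a random variable $\Err\ge0$ with the following properties.
\begin{enumerate}[(i)]
\item If $0\le j\le J$ and each cloud is incident to at most $\delta_jM$ edges of $F$, then $\cy_j(F)\le6\eps|F|+\Err$.
\item $\E[\Err]/n$ is as small as we wish, uniformly in the input, once $\eta'$ is small and $W$ is large enough.
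\end{enumerate}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:random} with the bound $\Delta$ to the edgeless graph on $V$, with $\Phi=E(\Gamma)$ and $p=dP$.
Let $Z_0$ be the set of vertices in bad subgraphs.
Let $F$ be as in (i).
Its ends in $G_0$ form a $\delta_0$-thin set.
Let $S$ be the union of the vertex sets of those components $H$ of $F$ in $G_0$ that have $p(V(H))>\gamma_0|V(H)|$.
Then
\[\gamma_0|S|\le p(S)=\tfrac d2P(S,S)\le\tfrac12\gamma_0|S|+\tfrac12d\eta'n,\]
so $|S|\le d\eta'n/\gamma_0$.
Every other component $H$ either lies in $Z_0$ or has $\cy(H)\le\eps|V(H)|$.
Since $F$ has at most $2|F|$ ends,
\begin{equation}\label{eq:zero}
\cy_0(F)\le2\eps|F|+\Delta\bigl(|Z_0|+d\eta'n/\gamma_0\bigr).
\end{equation}

Now let $j\ge1$ and condition on $G_0$.
Add the hubs of level at most $j$ to $G_0$ as isolated vertices.
Let $\Phi_j$ join each point of $X_1\cup\dots\cup X_j$ to the hub it chose.
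Give weight $p'=2m_i/M$ to each pair formed by a point and a hub of level $i\le j$ in the same cloud, and weight $0$ to all other pairs.
The total weight is $2j\le2m_j$ at a point and at most $2m_j$ at a hub.
Each point chooses once, and \eqref{eq:hub} holds conditionally on all earlier choices, so \eqref{eq:product} holds.
Apply Lemma~\ref{lem:random} with the bound $2m_j$, and let $Z_j$ be the set of vertices in bad subgraphs.

Let $F^+$ consist of $F$, viewed in $G_0$, and the edges of $\Phi_j$ at its ends.
Contracting the stars of $\Phi_j$ shows that $\cy(F^+)=\cy_j(F)$.
The graph $F^+$ has at most $4|F|$ vertices and at most $\delta_jM$ hubs in each cloud.
So each of its components $H$ satisfies
\[p'(V(H))\le|V(H)|\cdot\delta_jM\cdot2m_j/M\le\gamma_j|V(H)| .\]
If $H$ is not bad, then $\cy(H)-\cy(H-\Phi_j)\le\eps|V(H)|$.
If $H$ is bad, then it lies in $Z_j$, and this difference is at most the number of edges of $\Phi_j$ in $H$, which is at most $|V(H)|$.
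Hence $\cy_j(F)\le\cy_0(F)+4\eps|F|+|Z_j|$.

Together with \eqref{eq:zero}, this proves (i) for
$\Err:=\Delta(|Z_0|+d\eta'n/\gamma_0)+\sum_{j=1}^J|Z_j|$.
In each application of Lemma~\ref{lem:random} there are at most $2n$ vertices and all weights are at most $2m_J/W$.
This proves (ii).
\end{proof}

The next lemma replaces thinness by a degree bound.

\begin{lem}\label{lem:no}
In the No case, every edge set $F$ of maximum degree at most $D$ in $G$ satisfies
$\cy_J(F)\le14\eps|F|+J\cdot\Err$.
\end{lem}

\begin{proof}
For a cloud $h$, let $a_h$ be the number of edges of $F$ incident to it, so that $\sum_ha_h=2|F|$.
Put $\theta_j:=DM/(\eps m_j)$.
By \eqref{eq:constants}, the numbers $\theta_j\Lambda^i$, for $1\le j\le J$ and integers $0\le i<1/\eps$, differ pairwise by a factor of at least $\Lambda$, and $\theta_j\Lambda^i\le\delta_{j-1}M$.
For a value of $i$ chosen below, define the \emph{scale} of $h$ as
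\[s(h):=|\{j\in[J]:a_h\le\theta_j\Lambda^i\}| .\]
We discard three groups of edges from $F$, leaving the numbers $a_h$ unchanged.

First, discard the edges between clouds $h,h'$ with $a_{h'}<a_h/\Lambda$.
There are at most $\sum_hD_0a_h/\Lambda=2\eps|F|$ of them.

Second, discard the remaining edges between clouds of different scales.
Such an edge joins clouds with $a_{h'}\le a_h\le\Lambda a_{h'}$, and some $\theta_j\Lambda^i$ lies in $[a_{h'},\Lambda a_{h'})$.
For a given edge, this happens for at most one $i$.
So we can choose $i$ such that at most $\eps|F|$ edges are discarded.

Third, in each cloud $h$, discard the edges at hubs of level greater than $s=s(h)$.
There are none if $s=J$.
Otherwise $a_h>\theta_{s+1}$, and by the degree bound their number is at most
\[\sum_{j>s}\frac{DM}{m_j}\le\frac{2DM}{m_{s+1}}=2\eps\theta_{s+1}<2\eps a_h .\]
In total, the three groups contain at most $7\eps|F|$ edges.

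The surviving edges form vertex-disjoint sets $F_1,\dots,F_J$, where $F_s$ lies on the clouds of scale $s$ and uses only hubs of level at most $s$.
Thus $\cy_J(F_s)=\cy_s(F_s)$.
Each cloud is incident to at most $\theta_s\Lambda^i\le\delta_{s-1}M$ edges of $F_s$, so Lemma~\ref{lem:thin} gives
\[\cy_{s-1}(F_s)\le6\eps|F_s|+\Err .\]

It remains to account for round $s$.
Merging two vertices raises the cycle rank by one if they lie in the same component, and leaves it unchanged otherwise.
So round $s$ raises it by no more than merging all of $X_s$ would.
That increase is $\sum(t-1)$, summed over the components of $F_s$ in $G_{s-1}$ that contain $t\ge2$ points of $X_s$.
By Lemma~\ref{lem:scattered}, such a component contains a path with $g/2$ edges from each of its $t$ points, and these paths are edge-disjoint.
Hence $\cy_s(F_s)\le\cy_{s-1}(F_s)+2|F_s|/g\le7\eps|F_s|+\Err$.
Summing over $s$ and restoring the discarded edges proves the lemma.
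\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
In the No case, take a maximal family of vertex-disjoint $(D,\xi)$-dense subgraphs of $G$.
Let $Z$ and $F$ be the vertex set and edge set of their union.
Then $Z$ meets every $(D,\xi)$-dense subgraph, and $|F|\le D|Z|/2$.
By Lemma~\ref{lem:no} and the choice of $\eps$,
\[\tfrac\xi2|Z|\le|F|-|Z|\le\cy_J(F)\le7\eps D|Z|+J\cdot\Err\le\tfrac\xi4|Z|+J\cdot\Err .\]
By Lemma~\ref{lem:thin}(ii), we can choose $\eta'$ and $W$ so that $\E|Z|\le\eta n/10$.

Put $c:=1/(1600q)$, and output the disjoint union of $10/c^2$ independent copies of $G$.
In the No case, Markov's inequality shows that the output is a No instance with probability at least $\frac9{10}$.
In the Yes case, Lemma~\ref{lem:yes}, the bound $\tau(G)\le n$, and Chebyshev's inequality show that it is a Yes instance with probability at least $\frac9{10}$.
The construction takes polynomial time, and neither $c$ nor $\Delta^*$ depends on $\eta$.
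\end{proof}

\section{Positive Results}

The matching upper bound is a short consequence of the tractability of capacity $2$ \cite{bkpw,sv}.
We include a direct argument, since our vector $x$ need not be an imputation of the game with reduced capacities.

\begin{proof}[Proof of Theorem~\ref{thm:core}(i)]
Put $b'_v:=\min\{b_v,2\}$, and let $\nu'$ be the value function for these capacities.
If $M$ is a $b$-matching of $G[S]$, then $\frac2b\chi_M$ has entries in $[0,1]$ and degree at most $b'_v$ at each $v$.
In a bipartite graph these constraints define an integral polytope \cite{schrijver}.
Hence
\[\tfrac2b\,\nu(S)\le\nu'(S)\le\nu(S)\qquad\text{for all }S\subseteq N.\]
So the polytope $\mathcal P$ of imputations with $x(S)\ge\nu'(S)$ for all $S$ contains the core and is contained in the $\frac b2$-core.

To separate an imputation $x$ from $\mathcal P$, it suffices to maximize $w(M)-x(V(M))$ over $b'$-matchings $M$.
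Attach to each $v$ with $b'_v=1$ a pendant edge, and to each $v$ with $b'_v=2$ a triangle.
The new vertices have capacity $1$, and the new edges attached for $v$ have weight $x_v$.
These edges can contribute exactly $x_v$ more when $M$ leaves $v$ uncovered than when it covers $v$.
Thus one maximum weight $b'$-matching computation in the enlarged graph, which takes polynomial time \cite{schrijver}, solves the problem.
If the maximum is positive, then $V(M)$ is blocking.
Otherwise $x\in\mathcal P$.
This solves $\frac b2$-\textsc{Separation}.

With this separation oracle, the ellipsoid method \cite{gls} finds a point of $\mathcal P$ closest to $x$ in the $\ell_1$-norm.
This solves $(\frac b2,1)$-\textsc{Repair}.
\end{proof}

\section{Conclusion}

For bipartite $b$-matching games with fixed $b\ge3$, the simplest approximations are the best ones.
Unless $\mathsf P=\NP$, no efficient estimate of the nucleolus of an unweighted game improves on the constant guess $b/2$ by a fixed amount in the worst case.
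Unless $\NP\subseteq\BPP$, no efficient search for blocking coalitions has a better constant factor than the search among paths and cycles.

The second result has limitations that the first does not.
Its reduction is randomized, and its degree bound is an enormous constant.
Also, our No instances are only close to the core, because of the exceptional set in Theorem~\ref{thm:regular}.
So we have not shown, for every $\alpha<b/2$, that it is hard merely to distinguish core allocations from imputations outside the $\alpha$-core.
It would be interesting to remove these limitations.
Finally, our gadgets are not planar, and we do not know how well the nucleolus can be approximated on planar graphs.

\end{document}
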